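# How Large Can Decision Interactions Be? Sharp State-Count Bounds at Every Order of Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of a policy update is a sum of interactions among decisions, and truncating this sum is safe only if its higher orders are small. For an orchestrator with $K$ decisions and an update of size $\eta$, Liu and Xiong (2026) bound the order-$m$ interaction by $(K\eta)^m/m!$. We determine how far this can be lowered. Under a total-variation trust region it is sharp up to a factor $c^m$, even with two states. Under the bounded-ratio updates that their algorithm makes, with $S\gtrsim\log^2K$ states per decision, the worst case at every order $m\le K$ is
$$\Theta\Big(\eta\min\big\{(K/m)^{1/2},\,(SK/m)^{1/3}\big\}\Big)^m .$$
In particular, the second-order objective has error $O(SK\eta^3)$ for small steps, which is linear rather than cubic in the horizon. We also find the worst case for every $L^q$ trust region, with transitions at $q=2$ and $q=3$. The cube-root bound holds for the sum of the absolute values of all interactions between states. It therefore implies that a read-once branching program with $N$ nodes has level-$m$ Fourier $\ell_1$ mass $O(N/m)^{m/3}$, which we show is optimal.

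**Keywords:** policy improvement, interaction effects, trust regions, lower bounds, Fourier growth

## 1 Introduction

A learned orchestrator solves a task through a sequence of worker calls, and one policy update changes all of these decisions together. Trust-region methods optimize the part of the gain that is linear in the change and bound the rest (Kakade and Langford, 2002; Schulman et al., 2015). Li et al. (2025) improve the horizon dependence of this first-order error, and Tang et al. (2020) add higher-order terms in discounted problems. Liu and Xiong (2026) give a finite expansion for orchestration. Their algorithm, IAPO, optimizes two orders and bounds the others by counting decisions. That bound is small only for steps of size $O(1/K)$.

Counting decisions ignores how little a pipeline may remember. With fair binary actions, a process with $S$ states per decision is a branching program of width $S$, and its interactions are sums of Fourier coefficients. The level-$m$ Fourier mass is at most $\binom Km^{1/2}$ by Parseval's identity. Better bounds are known for regular programs (Reingold et al., 2013; Lee et al., 2022) and for width three (Steinke et al., 2014). For general ordered programs, Chattopadhyay et al. (2018) prove $O(\log K)^{Sm}$, which no longer improves on Parseval once $S\ge\log K$. In that range, Braverman et al. (2021) locate a threshold for the coin problem: bias $K^{-\gamma}$ is detectable in logarithmic width if $\gamma<1/3$ and needs polynomial width if $\gamma>1/3$.

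These results do not determine the higher orders. A bound on the total gain allows large terms that cancel. A first-order bound also does not iterate directly, because the next order treats a visit to each single state as a reward, and a bound for general rewards is too costly to sum over all these rare events.

We resolve this with a norm that is preserved from one order to the next. It combines the variance accumulated along one trajectory with the motion accumulated where two independent trajectories meet. At first order, this is the comparison of second moment and spread by which Paterson et al. (2009) bounded the overhang of a stack of blocks, and we claim no novelty for the exponent $1/3$ there. Induction on the order is also standard in the Fourier literature above. The new step is that the two quantities reproduce each other with no logarithmic loss.

- **State-Count Bound:** We bound the absolute interactions of every order by the number of states. To our knowledge, the resulting Fourier bound is the first to improve polynomially on Parseval at levels $m\ge2$ for general programs of width $\log K\le S\le (K/m)^{1/2-\Omega(1)}$.
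- **Matching Examples:** Two families of tasks attain our bounds up to a constant factor per order, for every $L^q$ trust region. For $q>3$ they use width at least of order $\log^2K$.
- **Limits of Certification:** We give a remainder bound for IAPO that is linear in the horizon. At any truncation order, no rule based on the retained terms can beat our remainder by more than a constant factor per order.

## 2 Problem Formulation

This section defines the width of a problem, the size of an update, and the interactions to be bounded.

### 2.1 Orchestration with Bounded Width

Let $\pi$ be the reference policy and $\pi'$ a candidate whose actions are supported by $\pi$. Workers are fixed, all sets are finite, and an episode has at most $K$ decisions.

The problem has *width* $S$ if, at each decision, the histories fall into at most $S$ classes with the following property. Both policies depend only on the class, and the reward and the law of the next class depend only on the class and the action. We call the classes *states*. The learner need not know them. Width can be counted separately for each task, since our bounds can be averaged over tasks.

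We represent the problem by a layered graph with a root $o$. It has a *decision node* for each state at each decision, followed by a node for each state–action pair. Dummy nodes pad short episodes, and nodes that $\pi$ never reaches are removed. Under $\pi$, a trajectory is a Markov chain $s_0=o,s_1,\dots,s_H$ with $s_t$ in layer $t$. At most $K$ layers contain decision nodes, and each contains at most $S$ of them.

A visit to node $v$ pays $r(v)$, and the return is $R=\sum_tr(s_t)$. We scale rewards so that $\sum_t|r(s_t)|\le1$ on every trajectory, and write $J$ for the expected return. For a function $X$ on edges, $\mathbb E_uX$ is its mean over the edge that leaves $u$ under $\pi$.

### 2.2 Trust Regions

On the edge that takes action $a$ at a decision node $v$, let $\xi=\pi'(a\mid v)/\pi(a\mid v)-1$. On other edges let $\xi=0$. Then $\mathbb E_v\xi=0$ at every node. The update has *$q$-radius at most $\eta$* if:
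$$(\mathbb E_v|\xi|^q)^{1/q}\le\eta\quad\text{for every }v.$$
The case $q=1$ constrains twice the total variation distance, $q=2$ constrains the $\chi^2$-divergence, and $q=\infty$ means $|\xi|\le\eta$.

The *bounded update* of IAPO, with a score $f\in[-1,1]$ and a step $\eta\in(0,1]$, is:
$$\pi'(a\mid v)=\pi(a\mid v)\Big(1+\frac\eta2\Big(f(v,a)-\sum_{a'}\pi(a'\mid v)f(v,a')\Big)\Big).$$
Its $\infty$-radius is at most $\eta$.

### 2.3 Interactions

Write $\xi_t=\xi(s_t,s_{t+1})$. The order-$m$ interaction $J^{(m)}$ of Liu and Xiong is the coefficient of $z^m$ in:
$$J\big(\pi+z(\pi'-\pi)\big)=\mathbb E_\pi\Big[R\prod_t(1+z\xi_t)\Big]=J(\pi)+\sum_{m=1}^KJ^{(m)}z^m.\tag{1}$$
For decision nodes $v_1,\dots,v_m$ in layers $t_1<\dots<t_m$, define:
$$J(v_1,\dots,v_m)=\mathbb E_\pi\Big[R\prod_{i=1}^m\mathbf 1\{s_{t_i}=v_i\}\,\xi_{t_i}\Big],\qquad
\mathcal M_m=\sum_{v_1,\dots,v_m}|J(v_1,\dots,v_m)|.$$
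The signed terms sum to $J^{(m)}$, so the *interaction mass* $\mathcal M_m$ is at least $|J^{(m)}|$. Throughout, $c$ denotes a positive absolute constant that may differ between statements.

## 3 State-Count Bounds

We first bound the interaction mass (Section 3.1). We then state the sharp worst case (Section 3.2) and apply it to certified updates (Section 3.3).

### 3.1 An Absolute Bound at Every Order

**Theorem 3.1 (State-count bound).** *Let $2<q\le3$ and $\kappa_q=q\sqrt{2/(q-2)}$, and let the update have $q$-radius at most $\eta$. For every $m\ge1$:*

*(i)* $\ \mathcal M_m\le2\kappa_q^{m-1}\big(\eta K^{1/q}S^{1-2/q}\big)^m$.

*(ii)* $\ \mathcal M_m\le\big(6\kappa_q\,\eta\,(K/m)^{1/q}S^{1-2/q}\big)^m$.

*(iii) If $q=3$ and there are at most $N$ decision nodes in total, then* $\mathcal M_m\le\big(22\,\eta\,(N/m)^{1/3}\big)^m$.

The theorem assumes neither mixing nor regularity, and transitions may change arbitrarily with time. Because it bounds absolute values, it also controls Fourier growth.

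**Corollary 3.2 (Fourier growth).** *Let $F:\{\pm1\}^K\to[-1,1]$ be computed by a branching program with $N$ non-terminal nodes that reads each variable at most once on every path. The order may depend on the path. For every $m\ge1$:*
$$\sum_{|T|=m}|\widehat F(T)|\le\big(22\,(N/m)^{1/3}\big)^m.$$
*Conversely, if $m\le K$ and $250\ln^2(2K/m)\le S\le\sqrt{K/m}$, some Boolean ordered program of length $K$ and width $S$ has level-$m$ mass at least $\big(c\,(SK/m)^{1/3}\big)^m$.*

### 3.2 The Sharp Worst Case

For real $n\ge1$, define:
$$A_q(n,S)=\begin{cases}n^{1/q},&1\le q\le2,\\ \min\{n^{1/2},\ n^{1/q}S^{1-2/q}\},&2\le q\le3,\\ \min\{n^{1/2},\ (nS)^{1/3}\},&3\le q\le\infty.\end{cases}$$

**Theorem 3.3 (Size of interactions).** *Let $1\le q\le\infty$, $0<\eta\le1$, $1\le m\le K$ and $S\ge2$. Over all problems with $K$ decisions, width $S$ and $q$-radius at most $\eta$:*
$$\big(c\,\eta A_q(K/m,S)\big)^m\le\sup|J^{(m)}|\le\big(C_q\,\eta A_q(K/m,S)\big)^m.$$
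*For $q>3$, the lower bound assumes $S\ge250\ln^2(2K/m)$. One can take $C_q=6$ for $q\le2$, $C_q=6\kappa_q$ for $2<q<3$, and $C_q=22$ for $q\ge3$.*

At $q=1$, each term $(K\eta)^m/m!$ of the visit-count bound of Liu and Xiong is therefore sharp up to $c^m$. A small state space gives no help for $q\le2$. It starts to help beyond the second moment, and a third-moment constraint already gives the full benefit of bounded ratios. We do not determine the worst case when $q>3$ and $S$ is below the stated threshold.

### 3.3 Certified Updates

**Corollary 3.4 (Optimal remainder).** *Let $0<\eta\le1$, $1\le d<K$ and $A=A_3(K/(d+1),S)$.*

*(i) Truncation. If $|\xi|\le\eta$ and $\eta A\le1/44$, then:*
$$\Big|J(\pi')-J(\pi)-\sum_{m\le d}J^{(m)}\Big|\le2(22\,\eta A)^{d+1}.$$

*(ii) Second order. If $|\xi|\le\eta$ and $\eta(SK)^{1/3}\le1/9$, then:*
$$\big|J(\pi')-J(\pi)-J^{(1)}-J^{(2)}\big|\le72\,SK\eta^3.$$

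*(iii) Optimality. If $S\ge250\ln^2(2K)$, there are two problems of width $S$ that share a bounded update with step $\eta$. Both have $J(\pi)=1/2$ and $J^{(1)}=\dots=J^{(d)}=0$. Their gains are $\Gamma$ and $-\Gamma$, where $\Gamma\ge(c\min\{1,\eta A\})^{d+1}$.*

The certificate of IAPO stays valid with any correct remainder bound, so (i) and (ii) can be used whenever a bound on $S$ is known. By (iii), every estimate computed from $J^{(1)},\dots,J^{(d)}$ errs by at least $\Gamma$ on some problem.

Thus, for $S$ as in (iii), a fixed order and a small fixed error tolerance, the largest admissible step is $\Theta(\max\{K^{-1/2},(SK)^{-1/3}\})$, compared with $\Theta(1/K)$ from visit counts. The improvement concerns long horizons. Our constants give no gain at the four or five decisions used in the LLM experiments of Liu and Xiong.

## 4 Controlled Tasks

Two families give the lower bounds. Both are orchestration problems in which each action calls a fixed worker. The worker reads only the latest output, which records the time and the state, and writes the next one. Calls are free, and the final output earns a reward in $[0,1]$.

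### 4.1 Cyclic Counter

The state is a counter modulo $k$, and the three actions add $-1$, $0$ or $1$. The reference moves rarely, and the candidate increments slightly more often.

**Proposition 4.1 (Cyclic counter).** *Let $1\le q\le3$, $0<\eta\le1$, $n=K/m\ge1$ and $2\le k\le2\sqrt n$. There is a task of width $k$ with an update of $q$-radius at most $\eta$ such that:*
$$J^{(m)}\ge\big(\eta\,n^{1/q}k^{1-2/q}/250\big)^m.$$

### 4.2 Multiscale Evidence

Bounded ratios rule out large relative changes to rare actions, so they need a different task. We first build a value process that moves a great deal while taking few values at any time.

**Lemma 4.2 (Narrow martingales).** *There is an absolute $c_0>0$ such that, for all integers $n\ge1$ and $S\ge120\ln^2(2n)$, some Markov martingale $0=V_0,V_1,\dots,V_n$ in $[-1,1]$ takes at most $S$ values at each time and satisfies $\sum_t\mathbb E|V_t-V_{t-1}|\ge c_0A_3(n,S)$.*

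The construction refines one region of values while the others wait, in the spirit of the stack-free recursion of Braverman et al. (2021). Multiplying the outcomes of $m$ independent copies, a standard device in Fourier lower bounds, removes all orders below $m$.

**Proposition 4.3 (Multiscale evidence).** *Let $0<\eta\le1$, $1\le m\le K$, $S\ge250\ln^2(2K/m)$ and $A=A_3(K/m,S)$. Let $\pi$ be uniform on the actions $\pm1$, and let $\pi'$ be the bounded update with step $\eta$ and score $f(v,a)=a$. Each of the following holds for some task of width $S$ with $J(\pi)=1/2$ and $J^{(1)}=\dots=J^{(m-1)}=0$:*

*(i)* $J^{(m)}\ge(c\,\eta A)^m$.

*(ii)* $J(\pi')-J(\pi)\ge(c\min\{1,\eta A\})^m$.

## A Proof of Theorem 3.1 (State-Count Bound)

### A.1 Notation and Factorization

Let $p(s,v)$ be the probability that the reference chain started at $s$ visits $v$, with $p(s,s)=1$. On an edge $(u,u')$, define:
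$$\Delta_v(u,u')=\big(p(u',v)-p(u,v)\big)\mathbf 1\{u\ne v\},\qquad\mu_v(u,u')=\max\{p(u,v),p(u',v)\}.$$
The function $\Delta_v$ vanishes unless $u$ lies in an earlier layer than $v$. Up to the layer of $v$, the process $p(s_t,v)$ is a martingale with increments $\Delta_v$. Hence $\Delta_R=\sum_vr(v)\Delta_v$ gives the increments of the Doob martingale of the return.

Rewards collected up to $v_m$ contribute nothing to $J(v_1,\dots,v_m)$, because $\mathbb E_{v_m}\xi=0$. The Markov property and $\mathbb E_{v_i}\xi=0$ then give:
$$J(v_1,\dots,v_m)=p(o,v_1)\prod_{i=1}^{m-1}\mathbb E_{v_i}[\xi\Delta_{v_{i+1}}]\cdot\mathbb E_{v_m}[\xi\Delta_R].\tag{2}$$
Put $\theta=1-2/q\in(0,1/3]$. We use the conventions $0^0=1$ and $0/0=0$.

### A.2 Two Budgets

**Lemma A.1 (Budgets).** *For all nodes $s$ and $v$:*
$$\sum_up(s,u)^2\,\mathbb E_u|\Delta_v|\le2p(s,v),\tag{3}$$
$$\sum_up(s,u)\,\mathbb E_u\Big[\frac{\Delta_v^2}{\mu_v^{1+\theta}}\Big]\le\frac2{\theta(1-\theta)}\,p(s,v)^{1-\theta}.\tag{4}$$

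*Proof.* Both left sides vanish unless $s$ lies in an earlier layer than $v$. In that case, start the chain at $s$ and let $Y_t=p(s_t,v)$, up to the layer of $v$.

For (3), let $Y'_t$ come from an independent chain started at $s$. By concavity, $\min\{Y_t,Y_t'\}$ is a nonnegative supermartingale starting at $p(s,v)$. Both chains visit $u$ with probability $p(s,u)^2$. When both are at $u$, their next values $Y,Y'$ are independent and identically distributed. The expected decrease of the minimum is then:
$$\mathbb EY-\mathbb E\min\{Y,Y'\}=\tfrac12\mathbb E|Y-Y'|\ge\tfrac12\mathbb E|Y-\mathbb EY|=\tfrac12\mathbb E_u|\Delta_v|.$$
All expected decreases sum to at most $p(s,v)$, which gives (3).

For (4), let $\phi(y)=y^{1-\theta}$. Taylor's theorem gives, for $y>0$ and $y'\ge0$:
$$\phi(y)+\phi'(y)(y'-y)-\phi(y')\ge\frac{\theta(1-\theta)}2\cdot\frac{(y'-y)^2}{\max\{y,y'\}^{1+\theta}}.$$
Apply this to $(Y_t,Y_{t+1})$, noting that $Y_t=0$ forces $Y_{t+1}=0$. The linear term has mean zero. Summing expectations over $t$, the left sides telescope to at most $\phi(p(s,v))$. ∎

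### A.3 Passing from One Order to the Next

For a nonnegative function $X$ on edges, define:
$$\|X\|=\max_s\,\max\Big\{\sum_up(s,u)^2\,\mathbb E_uX,\ \Big(\sum_up(s,u)\,\mathbb E_uX^2\Big)^{1/2}\Big\}.$$
For a set $B$ of decision nodes, define:
$$T_BX=\sum_{v\in B}\mathbb E_v[|\xi|X]\,|\Delta_v|,\qquad\Lambda_B=\eta\max_s\Big(\sum_{v\in B}p(s,v)^{3-q}\Big)^{1/q}.$$
Thus $T_BX$ is again a nonnegative function on edges.

**Lemma A.2 (One order).** *For every node $s$:*
$$\sum_{v\in B}p(s,v)\,\mathbb E_v[|\xi|X]\le\Lambda_B\|X\|,\qquad\|T_BX\|\le\kappa_q\Lambda_B\|X\|.$$

*Proof.* By homogeneity, assume $\|X\|=1$. Put $a_v=\mathbb E_vX$, $b_v=\mathbb E_vX^2$ and $h_v=\mathbb E_v[|\xi|X]$. Since $|\xi|X=|\xi|\,X^\theta(X^2)^{1/q}$ and $\frac1q+\theta+\frac1q=1$, Hölder's inequality gives $h_v\le\eta\,a_v^\theta b_v^{1/q}$. Hence $h_v^2\le w_v^-w_v^+$, where:
$$w_v^-=\eta\,b_v^{1-1/q},\qquad w_v^+=\eta\,a_v^{2\theta}b_v^{3/q-1}.$$
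Fix any node $s$ and write $p_v=p(s,v)$. Then:
$$p_v^{1-\theta}w_v^-=\eta\,(p_v^{3-q})^{1/q}(p_vb_v)^{1-1/q},$$
$$p_v^{1+\theta}w_v^+=\eta\,(p_v^{3-q})^{1/q}(p_v^2a_v)^{2\theta}(p_vb_v)^{3/q-1}.$$
In each line, the outer exponents are nonnegative and sum to one. Moreover, $\sum_vp_v^2a_v\le1$ and $\sum_vp_vb_v\le1$. Hölder's inequality over $v$ gives, for every $s$:
$$\sum_{v\in B}p(s,v)^{1-\theta}w_v^-\le\Lambda_B,\qquad\sum_{v\in B}p(s,v)^{1+\theta}w_v^+\le\Lambda_B.\tag{5}$$
By Cauchy–Schwarz, $\sum_{v\in B}p(s,v)h_v\le\Lambda_B$. This is the first claim.

For the first part of $\|T_BX\|$, the budget (3) gives:
$$\sum_up(s,u)^2\,\mathbb E_u[T_BX]\le2\sum_{v\in B}p(s,v)h_v\le2\Lambda_B.$$
For the second part, on each edge $(u,u')$:
$$(T_BX)^2\overset{(a)}\le\Big(\sum_{v\in B}\mu_v^{1+\theta}w_v^+\Big)\Big(\sum_{v\in B}\frac{\Delta_v^2}{\mu_v^{1+\theta}}w_v^-\Big)\overset{(b)}\le2\Lambda_B\sum_{v\in B}\frac{\Delta_v^2}{\mu_v^{1+\theta}}w_v^-,$$
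where (a) is Cauchy–Schwarz and (b) applies (5) at the two starting nodes $u$ and $u'$. Now (4) and (5) give:
$$\sum_up(s,u)\,\mathbb E_u[(T_BX)^2]\le\frac{4\Lambda_B}{\theta(1-\theta)}\sum_{v\in B}p(s,v)^{1-\theta}w_v^-\le\frac{4\Lambda_B^2}{\theta(1-\theta)}=\kappa_q^2\Lambda_B^2.$$
Since $\kappa_q\ge2$, the second claim follows. ∎

### A.4 Summing the Interactions

*Proof of Theorem 3.1.* Let $X_0=|\Delta_R|$. By (3):
$$\sum_up(s,u)^2\,\mathbb E_uX_0\le2\sum_vp(s,v)|r(v)|\le2.$$
The sum $\sum_up(s,u)\mathbb E_uX_0^2$ is the variance of the return from $s$, which is at most $1$. Hence $\|X_0\|\le2$.

For any sets $B_1,\dots,B_m$ of decision nodes, (2) and Lemma A.2 give:
$$\sum_{v_i\in B_i}|J(v_1,\dots,v_m)|\le\sum_{v\in B_1}p(o,v)\,\mathbb E_v\big[|\xi|\,T_{B_2}\cdots T_{B_m}X_0\big]\le2\kappa_q^{m-1}\prod_{i=1}^m\Lambda_{B_i}.\tag{6}$$
Within one layer, $\sum_vp(s,v)\le1$. By concavity, the decision nodes of that layer satisfy $\sum_vp(s,v)^{3-q}\le S^{q-2}$. A set $B$ that meets at most $k$ layers therefore has:
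$$\Lambda_B\le\eta\,k^{1/q}S^{1-2/q}.\tag{7}$$
Taking every $B_i$ to be the set of all decision nodes proves (i).

For (ii) and (iii), list the decision nodes layer by layer and cut the list into $m$ consecutive blocks, each with $\Lambda_B\le\Lambda$. The block indices along any tuple $v_1,\dots,v_m$ are nondecreasing. There are $\binom{2m-1}m\le4^{m-1}$ such patterns, so (6) gives:
$$\mathcal M_m\le2(4\kappa_q)^{m-1}\Lambda^m\le(4\kappa_q\Lambda)^m.$$
For (ii), we may assume $m\le K$, since otherwise $\mathcal M_m=0$. Use blocks of at most $\lceil K/m\rceil\le2K/m$ layers in (7), and note that $4\cdot2^{1/q}\le6$.

For (iii), we may likewise assume $m\le N$. At $q=3$ we have $\Lambda_B=\eta|B|^{1/3}$. Use blocks of at most $2N/m$ nodes, and note that $4\cdot3\sqrt2\cdot2^{1/3}<22$. ∎

## B Proofs for the Controlled Tasks

### B.1 The Cyclic Counter

*Proof of Proposition 4.1.* Put $\varepsilon=k^2/(160n)\le1/40$ and $\alpha=\frac\eta2\varepsilon^{1-1/q}\le\frac12$. The counter starts at $0$. The reference plays each of $\pm1$ with probability $\varepsilon$ and plays $0$ otherwise. The candidate moves probability $\alpha$ from action $0$ to action $1$, so:
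$$\mathbb E_v|\xi|^q=\alpha^q\big(\varepsilon^{1-q}+(1-2\varepsilon)^{1-q}\big)\le2\alpha^q\varepsilon^{1-q}\le\eta^q.$$
Let $\omega=e^{2\pi i/k}$ and $\psi=m\arg(\omega-1)$. A final state $x$ earns $\frac12+\frac12\mathrm{Re}(e^{-i\psi}\omega^x)$. With $\lambda=1-2\varepsilon(1-\cos(2\pi/k))$, the polynomial (1) equals, for real $z$:
$$\tfrac12+\tfrac12\mathrm{Re}\Big[e^{-i\psi}\big(\lambda+z\alpha(\omega-1)\big)^K\Big].$$
Hence $J^{(m)}=\frac12\binom Km(\alpha|\omega-1|)^m\lambda^{K-m}$.

We have $\binom Km\ge n^m$ and $|\omega-1|\ge4/k$. Also $1\ge\lambda\ge1-4\pi^2\varepsilon/k^2\ge1-\frac1{4n}$, so $\lambda^{K-m}\ge\lambda^{nm}\ge(3/4)^m$. Therefore:
$$J^{(m)}\ge\frac12\Big(\frac{3\eta k}{320}\,\varepsilon^{-1/q}\Big)^m\ge\big(\eta\,n^{1/q}k^{1-2/q}/250\big)^m.\qquad∎$$

### B.2 Narrow Martingales

We describe laws by their convex potentials, following Chacon and Walsh (1976), and use the following case of Strassen's (1965) theorem. Suppose that finitely supported laws $\nu,\tilde\nu$ on $\mathbb R$ have equal means and satisfy $\int|x-y|\,d\nu(y)\le\int|x-y|\,d\tilde\nu(y)$ for all $x$. Then they have a coupling $(Y,\tilde Y)$ with $\mathbb E[\tilde Y\mid Y]=Y$.

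*Proof of Lemma 4.2.* We construct a martingale in $[-5,5]$ and divide it by $5$ at the end.

**Laws from meshes.** Let $W$ be a piecewise quadratic $C^1$ function on $[-5,5]$ with $\frac12\le W''\le2$ and with the same values and slopes as $x^2/2$ at $\pm5$. Let $Z\subset[-5,5]$ be a finite mesh containing $\pm5$. Let $U$ interpolate $W$ linearly on $Z$, continued with slope $-5$ on the left and $5$ on the right.

Then $U$ is convex, and $\nu=U''/10$ is a probability law on $Z$. Since $U(x)=5|x|-25/2$ for $|x|\ge5$, the law $\nu$ has mean zero and $U(x)=5\int|x-y|\,d\nu(y)-25/2$.

Call a move $(W,Z)\to(\tilde W,\tilde Z)$ *legal* if $\tilde W\ge W$ and each new point $x\in\tilde Z\setminus Z$ satisfies $\tilde W(x)-W(x)\ge\ell^2/4$, where $\ell$ is the length of the gap of $Z$ containing $x$. On that gap, $U-W\le\ell^2/4$. A legal move therefore has $U\le\tilde U$ on $\tilde Z$, and hence everywhere by convexity of $U$. By Strassen's theorem, it can be realized by one martingale step.

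**Bumps.** Fix integers $M\ge L\ge1$. Let $Q=\mathbf 1_{[0,1]}*\mathbf 1_{[0,1]}*\mathbf 1_{[0,1]}$ be the quadratic B-spline. It is nonnegative, $C^1$ and supported on $[0,3]$, and $|Q''|\le2$. Its integer translates sum to one, and:
$$4Q(x)=Q(2x)+3Q(2x-1)+3Q(2x-2)+Q(2x-3).\tag{8}$$
Take an ordered forest of $L$ complete $8$-ary trees of depth $L$. A vertex $w$ at depth $j$ carries an interval $I_w=[a,a+3\cdot2^{-j}]$. Roots have $a=0$. The children of $w$ have left endpoints $a+i2^{-j-1}$ for $i=0,1,1,1,2,2,2,3$, so their intervals lie in $I_w$. Define:
$$Q_w(x)=4^{-j}Q\big(2^j(x-a)\big),\qquad P_w(x)=\sum_{i=-2}^2Q_w(x-i2^{-j}).$$
Then $P_w$ is nonnegative, is supported in $[-2,5]$, and equals $4^{-j}$ on $I_w$.

By (8), $Q_w$ is the sum of $Q_{w'}$ over the children $w'$ of $w$. Any initial segment $\mathcal U$ of the depth-$j$ vertices is the disjoint union of the depth-$j$ descendants of at most $L+7j\le8L$ vertices. Thus $\sum_{w\in\mathcal U}Q_w$ has second derivative at most $16L$ in absolute value. Adding its five translates gives:
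$$\Big|\sum_{w\in\mathcal U}P_w''\Big|\le80L.\tag{9}$$

**Schedule.** Put $b=22L$, $h=2^{-L}/(bM)$ and $Z_*=[-5,5]\cap b^{-1}\mathbb Z$. Let $Z_w=I_w\cap(2^{-j}/b)\mathbb Z$ at depth $j<L$, and let $Z_w=I_w\cap h\mathbb Z$ at a leaf. The first step goes from the point mass at $0$ to the law of $(x^2/2,Z_*)$. Then visit the vertices in depth-first preorder.

1. At $w$, add $P_w/b^2$ to $W$. Set $Z$ to the union of $Z_*$ and the meshes of $w$ and its ancestors.
2. If $w$ is a leaf, repeat the following pair of moves $LM^2$ times. First add $P_w/(bM)^2$ to $W$ and insert the $3bM$ midpoints of $Z_w$. Then delete these midpoints.

A completed leaf contributes $(L+1)P_w/b^2$ in total. A partly completed leaf gives a convex combination of two consecutive initial segments. Hence (9) gives, at all times:
$$|W''-1|\le(2L+1)\cdot80L/b^2<\tfrac12.$$
The values and slopes of $W$ at $\pm5$ never change.

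Every move is legal. Roots and deletions introduce no points. At depth $j\ge1$, the previous mesh contains the mesh of the parent. New points therefore lie in gaps of length at most $2^{1-j}/b$, and $W$ rises there by $4^{-j}/b^2$. A midpoint lies in a gap of length $h$, and $W$ rises there by $h^2$. Composing the couplings gives a Markov martingale.

**Counting.** Each mesh has at most $(10b+1)+L(3b+1)+(6bM+1)\le500LM$ points. The number of steps is at most:
$$1+\tfrac87L8^L+2\cdot8^L(LM)^2\le4\cdot8^L(LM)^2.$$
At an inserted midpoint, the slope of $U$ jumps by at least $h/4$, so the point has mass at least $h/40$. The preceding law is supported on $h\mathbb Z$, so this mass has moved by at least $h/2$. There are $8^L(LM)^2$ insertion steps. After division by $5$, the sum of the expected absolute increments is at least:
$$\frac15\cdot8^L(LM)^2\cdot3bM\cdot\frac h{40}\cdot\frac h2\ge\frac{2^LLM}{3000}.\tag{10}$$

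**Parameters.** For $n<32$, a single fair step to $\pm1$ suffices. Otherwise, let $\sigma=\min\{S/500,\sqrt{n/32}\}\ge1$, and let $L$ be the largest integer with $4\cdot8^L\sigma^2\le n$. Then $1\le L\le\log_8n$.

If $\sigma=\sqrt{n/32}$, then $L=1$. If $\sigma=S/500$, then $\sigma\ge(\log_8n)^2$. In both cases $\sigma\ge L^2$, so $M=\lfloor\sigma/L\rfloor$ satisfies $M\ge L$ and $\sigma/2\le LM\le\sigma$. The martingale thus has at most $S$ values at each time and at most $n$ steps, and we pad it with constant steps.

Maximality of $L$ gives $2^L\sigma\ge(n\sigma/32)^{1/3}$. Hence (10) is at least $c_0\min\{(nS)^{1/3},n^{1/2}\}$. ∎

### B.3 From Martingales to Tasks

*Proof of Proposition 4.3.* Apply Lemma 4.2 with $n=\lfloor K/m\rfloor$ and width $S'=\lfloor S/2\rfloor\ge120\ln^2(2n)$. Then $A/2\le A_3(n,S')\le A$. Let $\mathsf P_t$ be the transition kernels of the martingale, and put:
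$$g_t(x,y)=\tfrac12\Big(\mathrm{sgn}(y-x)-\sum_{y'}\mathsf P_t(y'\mid x)\,\mathrm{sgn}(y'-x)\Big)\in[-1,1].$$
Fix $\tau\in(0,1]$. A *block* has $n$ decisions and starts at state $0$. At its $t$-th decision, action $a$ moves $x$ to $y$ with probability $\mathsf P_t(y\mid x)(1+\tau a\,g_t(x,y))$. The last call also draws a sign whose mean is the final state.

Under $\pi+z(\pi'-\pi)$, each action has mean $z\eta/2$. The sign of a block therefore has mean $\varphi(z\tau\eta/2)$, where:
$$\varphi(\zeta)=\mathbb E\Big[V_n\prod_{t=1}^n\big(1+\zeta g_t(V_{t-1},V_t)\big)\Big].$$
We have $\varphi(0)=0$. Since $g_t$ is conditionally centered and $V$ is a martingale:
$$\varphi'(0)=\sum_t\mathbb E\big[g_t(V_{t-1},V_t)(V_t-V_{t-1})\big]=\frac12\sum_t\mathbb E|V_t-V_{t-1}|\ge\frac{c_0A}4.$$

Run $m$ blocks in sequence, store the product of their signs, and pay $1$ if the final product is positive and $0$ otherwise. Any remaining decisions have no effect. The width is at most $2S'\le S$, and the polynomial (1) equals:
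$$\tfrac12+\tfrac12\varphi(z\tau\eta/2)^m.\tag{11}$$
Thus $J(\pi)=1/2$ and all orders below $m$ vanish. With $\tau=1$ we get $J^{(m)}=\frac12(\eta\varphi'(0)/2)^m$, which proves (i).

For (ii), consider a single block with $\tau=1$, reward equal to its final state, and a candidate that always plays $1$. Its order-$k$ interaction is the $k$-th coefficient of $\varphi$. This is at most $(22A)^k$ in absolute value by the upper bound of Theorem 3.3, whose proof in Appendix C does not use the examples. So there is an absolute $c_1>0$ such that, for $0\le\zeta\le c_1/A$:
$$\varphi(\zeta)\ge c_0A\zeta/4-2(22A\zeta)^2\ge c_0A\zeta/8.$$
Taking $\tau=\min\{1,2c_1/(\eta A)\}$ and $z=1$ in (11) proves (ii). ∎

## C Proofs of Theorem 3.3 and the Corollaries

*Proof of Theorem 3.3.* For $q\le2$, the upper bound follows from a standard generating-function estimate. Every complex $w$ satisfies:
$$|1+w|\le1+\mathrm{Re}\,w+2|w|^q.$$
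For $|w|\le1$ this follows from $|1+w|\le(1+|1+w|^2)/2$, and for $|w|\ge1$ from the triangle inequality. Hence $\mathbb E_v|1+z\xi|\le\exp(2\eta^q|z|^q)$. Conditioning layer by layer, the polynomial (1) has modulus at most $\exp(2K\eta^q|z|^q)$. Cauchy's estimate at $|z|^q=m/(2K\eta^q)$ gives:
$$|J^{(m)}|\le\big(6\eta(K/m)^{1/q}\big)^m.\tag{12}$$
The $q$-radius of an update is nondecreasing in $q$. For $2<q<3$, combine (12) at exponent $2$ with Theorem 3.1(ii). For $q\ge3$, combine it with Theorem 3.1(iii) and $N=SK$.

For the lower bound, let $n=K/m$. If $q\le2$, use Proposition 4.1 with $k=2$. If $2<q\le3$, use it with $k=\min\{S,\lfloor2\sqrt n\rfloor\}\ge\min\{S,\sqrt n\}$. If $q>3$, use Proposition 4.3(i). ∎

*Proof of Corollary 3.2.* Make the program layered by inserting dummy nodes, and pay the label of the terminal node. At a node $v$ that reads $x_{i(v)}$, let $\pi$ choose $a=\pm1$ uniformly and let $\pi'$ choose $1$. Then $\xi=a$ and $\eta=1$.

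A path that takes actions $a_v$ is the one followed by input $x$ exactly when $\prod_v\frac12(1+a_vx_{i(v)})=1$, and this product is $0$ otherwise. Summing over paths and expanding gives:
$$F(x)=J(\pi)+\sum_{m\ge1}\ \sum_{v_1,\dots,v_m}J(v_1,\dots,v_m)\,x_{i(v_1)}\cdots x_{i(v_m)}.$$
A nonzero term has its nodes on one path, so its variables are distinct. The level-$m$ Fourier mass is therefore at most $\mathcal M_m$, and Theorem 3.1(iii) applies.

For the converse, take the task of Appendix B.3 with $\tau=1$ and view its expected reward as a function of the $K$ actions. By (11), the level-$m$ Fourier coefficients of this function sum to $\frac12\varphi'(0)^m$. Sampling all transitions in advance writes the function as an average of deterministic Boolean ordered programs of width $S$. One of them has at least the same coefficient sum. Finally, $A=(SK/m)^{1/3}$ when $S\le\sqrt{K/m}$. ∎

*Proof of Corollary 3.4.* For (i), $A_3(K/m,S)\le A$ whenever $d<m\le K$. By Theorem 3.3, the remainder is at most $\sum_{m>d}(22\eta A)^m\le2(22\eta A)^{d+1}$.

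For (ii), put $x=\eta(SK)^{1/3}\le1/9$. Theorem 3.1(i) at $q=3$ bounds the remainder by:
$$\sum_{m\ge3}2(3\sqrt2)^{m-1}x^m=\frac{36x^3}{1-3\sqrt2\,x}\le72x^3.$$

For (iii), take the task of Proposition 4.3(ii) with $m=d+1$, together with the same task with reward $1-R$. ∎
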